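\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title[Worst-case convergence in interactive random environments]
{Worst-Case Convergence of Birth and Death Processes in Uniformly Ergodic
Interactive Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the exponential convergence estimates of Pang, Sarantsev
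and Suhov for birth and death processes in interactive random environments can
be improved. We consider all models whose rates are dominated by those of a
fixed positive recurrent queue, and whose environment has a coupling time with
tail at most $\alpha e^{-\gamma t}$. For every $t$, we find the exact supremum
over this class of the total variation distance between two copies started at
the same queue length. For a suitable choice of the variability coefficients,
the supremum is approached by finite environments, and by reflected jump
diffusions, that change the birth rates by a factor arbitrarily close to one.

Suppose further that the busy period of the dominating queue has an
exponential moment. Then the best exponent in a bound whose constant is common
to the whole class is asymptotic to
$\bar\pi_0\gamma\alpha^{-\bar\lambda_0/\gamma}$ as $\gamma\to0$. Here
$\bar\pi_0$ is the stationary probability that this queue is empty, and
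$\bar\lambda_0$ is its birth rate at zero. If the environment is countable and
the constant may depend on the model and the initial state, the best exponent
is of order $\gamma^2$.
\end{abstract}

\maketitle

\section{Introduction}

A birth-death process in an interactive random environment is a pair $(N,Z)$
whose components act on each other. The environment $Z$ sets the birth and
death rates $\lambda_n(z)$ and $\mu_n(z)$ of the queue $N$, and the queue sets
the speed at which the environment runs. Pang, Sarantsev and Suhov \cite{PSS}
studied such pairs with the generator
\begin{equation}\label{eq:gen}
\mathcal Lf(n,z)=\mathcal M_zf(n,z)+\frac{\beta_n}{r_n(z)}\,\mathcal Af(n,z),
\qquad r_n(z)=\prod_{k=1}^n\frac{\lambda_{k-1}(z)}{\mu_k(z)}.
\end{equation}
In this formula $\mathcal M_z$ is the birth-death generator in environment
$z$, the operator $\mathcal A$ generates a Markov process with stationary law
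$\nu$, and the constants $\beta_n>0$ are called variability coefficients. The
stationary distribution is proportional to $r_n(z)\nu(dz)$.

The convergence estimates in \cite{PSS} assume that two copies of the
environment can be coupled in a time with tail at most $\alpha e^{-\gamma t}$.
The proofs attempt this coupling only while both queues are empty, and start
over at the next birth. If births occur at rate at most $\bar\lambda$, the
guaranteed success probability of an attempt is
\begin{equation}\label{eq:success}
\frac{\gamma}{\bar\lambda+\gamma}\,\alpha^{-\bar\lambda/\gamma}.
\end{equation}
For a slow environment, the resulting exponent is exponentially small in
$1/\gamma$. This looks wasteful, because during busy periods the environment
continues along its path and only its speed changes. Indeed,
\cite[Remark 5.2]{PSS} expresses the expectation that the pair converges as
fast as its slower component. Applied to exponents, this would give order
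$\gamma$.

We show that the factor \eqref{eq:success} cannot be removed from a uniform
bound. Consider the class of all models that satisfy the coupling condition
and whose rates are dominated by those of a fixed positive recurrent
birth-death process $\bar N$. We prove the following.
\begin{itemize}
\item[(a)] For two copies started at level $n$, the supremum over the class of
their total variation distance at time $t$ equals
\[
\EE_n\prod_j\min\bigl(1,\alpha e^{-\gamma I_j(t)}\bigr),
\]
where $I_j(t)$ are the lengths of the idle periods of $\bar N$ within $[0,t]$.
Models whose birth rates are arbitrarily close to those of $\bar N$ already
approach this value (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item[(b)] Let the busy period of $\bar N$ have an exponential moment. We find
the optimal exponent among bounds whose constant is common to the class. As
$\gamma\to0$, it is asymptotic to a constant multiple of \eqref{eq:success},
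with $\bar\lambda$ the birth rate of $\bar N$ at zero
(Theorem \ref{thm:uniform}).
\item[(c)] Under the same moment condition, let the environment be countable,
and let the constant depend on the model and the initial state. Then the
optimal exponent is of order $\gamma^2$ (Theorems \ref{thm:L2} and
\ref{thm:square}).
\end{itemize}
Thus the worst-case exponent is not of order $\gamma$ in either sense.

The main step is the lower bound in (a). Our environment consists of many
rapidly turning dials, and it mixes because each dial is resampled from time
to time. Every resampling is followed by a short pulse, during which the birth
rates are slightly lowered. If the queue is busy, then by \eqref{eq:gen} the
pulse slightly accelerates the environment. Using Kronecker's theorem, we tune
the length of the pulse so that the extra rotation undoes the resampling. A
dial therefore forgets its initial position only if it is resampled while the
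queue is empty. With enough dials, one of them avoids this until an unusually
long idle period occurs.

These are worst-case results. The lower bounds use the coefficients $\beta_n$
for which the unperturbed queue and environment are independent, and they use
non-reversible environments with very large jump rates. We do not claim them
for reversible environments, or for other prescribed coefficients such as
$\beta_n\equiv1$.

\subsection{Literature review}
Interactive constructions with explicit stationary laws appear in
\cite{BS,OKDK}. Rates of convergence for \eqref{eq:gen} were obtained in
\cite{PSBS} for the M/M/1 queue and in \cite{PSS} for general rates, building
on \cite{Lindvall}. These two papers are the closest to ours, and both give
upper bounds only. Our Theorem \ref{thm:upper} is their idle-period coupling,
arranged so that nothing is lost in the estimates. Bre\v sar and Mijatovi\'c
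\cite{BM} give a general method for lower bounds. It exploits the tails of the
stationary law, which are not the source of the slowness here.

Mixing times are known to be sensitive to perturbations. Following Ding and
Peres \cite{DP}, Hermon and Peres \cite{HP} showed that multiplying some edge
weights of a bounded-degree graph by $1+\varepsilon$ can square the order of
the mixing time, which is the largest possible effect in that reversible
setting. Monta\~n\`a-L\'opez et al.\ \cite{MRSCT} recently showed that weak
local perturbations can destroy rapid mixing of quantum Markov semigroups.
Some of their examples rely on a cancellation of rotations, as ours do. In the
present problem the perturbation is only a time change driven by a queue, and
the worst case can be computed exactly.

\subsection{Organization of the article}
Section \ref{sec:main} defines the class of models, states the results in (a),
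and proves the upper bound. The lower bound is proved in Section
\ref{sec:jump} for a jump environment, and in Section \ref{sec:diff} for a
diffusive one. Section \ref{sec:exp} treats the exponents in (b) and (c).
Appendix A contains the example needed for (c), and Appendix B a Hardy
inequality.

\subsection{Notation}
We write $\NN=\{0,1,2,\dots\}$ and $\|P-Q\|_{\TV}=\sup_B|P(B)-Q(B)|$. The
Lebesgue measure of $B\subset\mathbb R$ is $|B|$. On the circle
$\TT=\mathbb R/\mathbb Z$, the distance from $x$ to $0$ is $|x|_\TT$, and
$\TT_L$ is the subgroup of multiples of $1/L$. Poisson processes are
identified with their sets of points.

\section{The Worst-Case Distance}\label{sec:main}

\subsection{Model construction}
Fix $\alpha>1$, $\gamma>0$, and positive \emph{reference rates}
$\bar\lambda_n$ $(n\ge0)$ and $\bar\mu_n$ $(n\ge1)$. We suppose throughout that
the birth-death process $\bar N$ with these rates is non-explosive and
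positive recurrent. Denote its generator by $\bar{\mathcal M}$, its hitting
time of $0$ by $H$, and expectation given $\bar N(0)=n$ by $\EE_n$. Put
\[
\bar r_n=\prod_{k=1}^n\frac{\bar\lambda_{k-1}}{\bar\mu_k},\qquad
\bar R=\sum_{n\ge0}\bar r_n,\qquad \bar\pi_n=\frac{\bar r_n}{\bar R},\qquad
T=\frac{\log\alpha}{\gamma}.
\]

An \emph{environment} is a positive recurrent Markov process on a space $\cZ$,
with generator $\mathcal A$, transition kernel $Q^t$ and stationary law $\nu$.
As in \cite{PSS}, it is either an irreducible chain on an at most countable
set or a reflected jump diffusion. A \emph{model} consists of an environment,
positive continuous functions $\lambda_n$ and $\mu_n$ on $\cZ$, and constants
$\beta_n>0$. We normalize $\beta_0=1$, so that $\mathcal A$ governs the
environment when the queue is empty. A model is \emph{admissible} if it
satisfies the next two assumptions.

\begin{assumption}\label{as:dom}
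For all $n$ and $z$, we have $\lambda_n(z)\le\bar\lambda_n$ and
$\mu_n(z)\ge\bar\mu_n$.
\end{assumption}

\begin{assumption}\label{as:mix}
Two copies of the environment, started at any two points, admit a coupling
whose coupling time $\tau$ satisfies $\PP(\tau\ge t)\le\alpha e^{-\gamma t}$
for all $t\ge0$.
\end{assumption}

The first is the domination used in \cite[Assumptions 4.4 and 5.1]{PSS}, and
the second is \cite[Assumption 4.2]{PSS}.

The process $(N,Z)$ with generator \eqref{eq:gen} is pieced together from
time-changed copies of the environment. Each time change is conservative
because the environment is recurrent. The proof of Theorem \ref{thm:upper}
shows that $N$ has finitely many jumps in bounded intervals. Let $P^t$ be the
transition kernel. By \cite[Theorems 2.1 and 3.1]{PSS}, the stationary
distribution is
\[
\pi(\{n\},dz)=\Xi^{-1}r_n(z)\nu(dz),\qquad
\Xi=\sum_n\int r_n\,d\nu\le\bar R.
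\]

\subsection{Main results on the distance}
Let $I_1(t),I_2(t),\dots$ be the lengths of the maximal subintervals of
$[0,t]$ on which $\bar N=0$. Define
$\mathcal S_T=\{s\ge T:\bar N=0\text{ on }[s-T,s]\}$ and
\begin{equation}\label{eq:Phi}
\Phi_n(t)=\EE_n\prod_j\min\bigl(1,\alpha e^{-\gamma I_j(t)}\bigr)
=\EE_n\exp\bigl(-\gamma\,|\mathcal S_T\cap[0,t]|\bigr).
\end{equation}
By recurrence, $\Phi_n(t)$ decreases to $0$ as $t\to\infty$. It is
nondecreasing in $n$, since copies of $\bar N$ can be coupled monotonically.
Also, $\PP(s\in\mathcal S_T)\le e^{-\bar\lambda_0T}$ for each $s$, so Jensen's
inequality gives
\begin{equation}\label{eq:jensen}
\Phi_n(t)\ge\exp\bigl(-\gamma\alpha^{-\bar\lambda_0/\gamma}\,t\bigr).
\end{equation}

\begin{theorem}\label{thm:upper}
In every admissible model, for all $n,m\in\NN$, $z,z'\in\cZ$ and $t\ge0$,
\begin{align}
\|P^t((n,z),\cdot)-P^t((m,z'),\cdot)\|_{\TV}&\le\Phi_{n\vee m}(t),
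\label{eq:up1}\\
\|P^t((n,z),\cdot)-\pi\|_{\TV}&\le\sum_{k\ge0}\bar\pi_k\Phi_{n\vee k}(t).
\label{eq:up2}
\end{align}
\end{theorem}

For the lower bound we use models of the form
\begin{equation}\label{eq:weak}
\lambda_k(z)=\chi(z)\bar\lambda_k,\qquad \mu_k(z)=\bar\mu_k,\qquad
\beta_k=\bar r_k,\qquad\text{where }\ \theta\le\chi(z)\le1.
\end{equation}
At level $k$ the environment then runs at speed $\chi(z)^{-k}$. If
$\chi\equiv1$, the components $N$ and $Z$ are independent.

\begin{theorem}\label{thm:lower}
Fix $n\in\NN$, $\varepsilon>0$, and a transcendental number $\theta\in(0,1)$,
which may be arbitrarily close to $1$. There is an admissible model of the
form \eqref{eq:weak} such that, for every $t\ge0$ and every probability
measure $\varrho$ on $\cZ$,
\begin{equation}\label{eq:low}
\sup_{z\in\cZ}\|\PP_{(n,z)}(Z(t)\in\cdot)-\varrho\|_{\TV}
\ge\Phi_n(t)-\varepsilon.
\end{equation}
The environment can be chosen to be either of the following:
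\begin{itemize}
\item[(i)] a finite Markov chain, with $\chi$ taking only the values $\theta$
and $1$;
\item[(ii)] a reflected jump diffusion on $[0,1]$, with $\chi$ smooth.
\end{itemize}
\end{theorem}

Taking for $\varrho$ the $Z$-marginal of $\pi$ gives a lower bound on the
distance to stationarity. Taking for $\varrho$ the law of $Z(t)$ from another
initial state and using \eqref{eq:up1}, we obtain, for all $n$ and $t$,
\begin{equation}\label{eq:exact}
\sup_{\text{admissible models}}\ \sup_{z,z'}\
\|P^t((n,z),\cdot)-P^t((n,z'),\cdot)\|_{\TV}=\Phi_n(t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
First sample a path of $\bar N$ from $n\vee m$. From either initial state,
construct $(N,Z)$ with $N\le\bar N$ as follows. While $N<\bar N$, the pair
$(N,Z)$ evolves with its own rates. While $N=\bar N=k$, the queue $N$ follows
each birth of $\bar N$ with probability $\lambda_k(Z)/\bar\lambda_k$. It also
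follows each death of $\bar N$, and if $k\ge1$ it has additional deaths at
rate $\mu_k(Z)-\bar\mu_k$. The environment always runs at the speed prescribed
by \eqref{eq:gen}. Between jumps of $\bar N$ the birth rate of $N$ is bounded,
so the jumps of $N$ do not accumulate. After averaging over $\bar N$, the pair
$(N,Z)$ has generator \eqref{eq:gen}.

Given the path of $\bar N$, the law of $(N(t),Z(t))$ is obtained by applying
finitely many Markov kernels to the initial law, one for each jump and each
holding interval of $\bar N$. These kernels are the same for the two initial
states, and none of them increases the total variation distance. On an idle
interval of length $I$ we have $N=0$, and the kernel is $Q^I$. It contracts
the distance by a factor of at most
\[
\sup_{z,z'}\|Q^I(z,\cdot)-Q^I(z',\cdot)\|_{\TV}\le\min(1,\alpha e^{-\gamma I}).
\]
Multiplying these factors and averaging over $\bar N$ gives \eqref{eq:up1}.

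By Assumption \ref{as:dom}, $r_k(z)/\bar r_k$ is nonincreasing in $k$. Hence
the $N$-marginal of $\pi$ is stochastically dominated by $\bar\pi$. Integrate
\eqref{eq:up1} over $(m,z')\sim\pi$ and use the monotonicity of $\Phi_k$ in
$k$ to get \eqref{eq:up2}.
\end{proof}

\subsection{An example}

\begin{example}
Consider the M/M/1 reference rates $\bar\lambda_k=1$ and $\bar\mu_k=2$, with
$\alpha=e$ and $\gamma=0.01$. Take the finite environment of Theorem
\ref{thm:lower} with $n=0$, $\varepsilon=0.05$ and $\theta>1-10^{-6}$.

First replace $\chi$ by $1$, so that the components are independent. From any
state $(0,z)$, the distance to stationarity at time $t$ is at most
$\alpha e^{-\gamma t}+t^{-1}\sum_k\bar\pi_k\EE_kH=e^{1-0.01t}+t^{-1}$. This is
below $0.14$ at $t=300$.

Now restore $\chi$. This lowers the arrival rate in some states of the
environment by less than one part in a million. By \eqref{eq:jensen} and
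\eqref{eq:low}, from some state $(0,z)$ the distance to stationarity still
exceeds $0.9$ at $t=10^{44}$.
\end{example}

\section{Jump Environment}\label{sec:jump}

\begin{proof}[Proof of Theorem \ref{thm:lower}\,(i)]
It suffices to prove \eqref{eq:low} with $7\varepsilon$ in place of
$\varepsilon$. Choose $t_0$ with $\Phi_n(t_0)\le\varepsilon$, and put
$t_1=t_0+1$. Only times $t\le t_0$ need to be considered. Let $\bar N$ start
from $n$. Let $\Pi_0$ be a Poisson process of rate $\gamma$, and let
$\Pi_1,\Pi_2,\dots$ be Poisson processes of rate $1$. All these processes are
independent.

\medskip
{\it Step 1. The number of dials.}
For $0<h<\min(1,T/3)$, let $\tau'$ be the first point of $\Pi_0$ in
$\mathcal S_{T-3h}$. If $\bar N$ has $J$ jumps in $[0,t_1]$, then for
$t\le t_0$,
\[
|\mathcal S_{T-3h}\cap[0,t+h]|\le|\mathcal S_T\cap[0,t]|+h+3h(J+1).
\]
Since $J<\infty$ almost surely, we can fix $h$ so small that
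\begin{equation}\label{eq:tauprime}
\PP(\tau'>t+h)\ge\Phi_n(t)-\varepsilon\qquad\text{for all }t\le t_0.
\end{equation}

Call an index $i\ge1$ \emph{safe} if every $s<\tau'\wedge t_1$ with
$\bar N(s)=0$ has the following two properties:
\begin{itemize}
\item[(S1)] $s\notin\Pi_i$;
\item[(S2)] if $s\in\Pi_0$ and $s\ge T-3h$, then $\Pi_i$ has a point in
$(s-T+3h,\,s)$.
\end{itemize}
Condition on $\bar N$ and $\Pi_0$. Only finitely many intervals occur in (S2).
By the definition of $\tau'$, each of them contains a subinterval of positive
length on which $\bar N\ge1$. Thus $i$ is safe as soon as $\Pi_i$ meets each
of these subintervals and avoids the idle part of $[0,t_1]$. This has positive
conditional probability. Under the conditioning, the events that $i$ is safe
are independent and equally likely. Hence we can fix $d$ such that the event
\[
G_1=\{\text{some }i\le d\text{ is safe}\}
\]
has probability at least $1-\varepsilon$.

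\medskip
{\it Step 2. The frequencies and the pulse lengths.}
Put $\Pi=\Pi_0\cup\dots\cup\Pi_d$. Choose an integer $K\ge1$, and then
$\Delta>0$, so that each of the events
\begin{align*}
G_2&=\{\bar N\le K\text{ on }[0,t_1],\text{ and }\Pi\text{ has at most }K
\text{ points in }[0,t_1]\},\\
G_3&=\{\text{for each }s\in\Pi\cap[0,t_1],\ [s,s+2\Delta]
\text{ contains no jump of }\bar N\text{ and no other point of }\Pi\}
\end{align*}
has probability at least $1-\varepsilon$, and so that
\begin{equation}\label{eq:Delta}
2K\Delta<h,\qquad 2(K+1)(d+\gamma)\Delta\le\varepsilon.
\end{equation}
Fix an integer $q\ge d/\varepsilon$, and put $\delta=1/(3q)$.

Kronecker's theorem \cite[Theorem 444]{HW} states that if the coordinates of
$w\in\mathbb R^k$ are linearly independent over $\mathbb Q$, then
$\{sw:s\ge0\}$ is dense in $\TT^k$. We apply it to the vector with coordinates
\[
w_{i,m}=\theta^{i(K+1)}(1-\theta^m),\qquad 1\le i\le d,\quad 1\le m\le K.
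\]
These numbers are the values at the transcendental point $\theta$ of integer
polynomials of distinct degrees, so they are independent. By compactness,
there is $\Omega>0$ such that $\{sw:0\le s\le\Omega\}$ is $\delta/(2K)$-dense
in $\TT^{dK}$ for the maximum distance. Put
$\omega_i=\Omega\theta^{i(K+1)}/\Delta$. Then for each $v\in\TT^d$ we can
choose $D(v)\in[0,\Delta]$ with
\begin{equation}\label{eq:echo}
\bigl|v_i+\omega_i(1-\theta^m)D(v)\bigr|_\TT\le\frac{\delta}{2K}
\qquad\text{for all }1\le i\le d,\ 1\le m\le K.
\end{equation}

\medskip
{\it Step 3. The environment.}
Let $L$ be a large multiple of $q$. It is the last parameter to be chosen. A
state $z=(x,a,c)$ consists of \emph{dials} $x\in\TT_L^d$, \emph{ages}
$a\in\{0,\dots,L\}^d$, and a \emph{counter}
$c\in\{0,\dots,\lfloor L\Delta\rfloor\}$. The transitions are driven by
independent Poisson streams:
\begin{itemize}
\item[(T1)] for each $i$, at rate $L\omega_i$, the dial $x_i$ advances by
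$1/L$;
\item[(T2)] at rate $L/(T-2h)$, all ages $a_i$ simultaneously become
$(a_i+1)\wedge L$;
\item[(T3)] at rate $L$, the counter becomes $(c-1)^+$;
\item[(T4)] at each point of $\Pi_i$, $1\le i\le d$, dial $i$ is resampled and
$a_i$ is set to $0$;
\item[(T5)] at each point of $\Pi_0$, all dials with $a_i=L$ are resampled.
\end{itemize}
A resampled dial receives an independent uniform value in $\TT_L$. Whenever
(T4) or (T5) occurs and takes the dials from $x$ to $x'$, the counter is set
to $\lfloor LD(x'-x)\rfloor$. We put $\chi(z)=\theta$ if $c>0$, and
$\chi(z)=1$ if $c=0$.

Every state $(x,0,0)$ can be reached from every state by (T4) and (T3). Let
$\cZ$ be the set of states reachable from the states $(x,0,0)$. The chain on
$\cZ$ is irreducible.

\medskip
{\it Step 4. Verification of Assumption \ref{as:mix}.}
Drive two copies by the same streams and the same uniform values. Once the
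pairs $(x_i,a_i)$ agree in the two copies, they agree forever. They agree
after any event (T4) for the index $i$.

Let $\Gamma_1$ be the time of the $L$th event (T2), and let $\Gamma_1+\xi$ be
the next point of $\Pi_0$. If no event (T4) for the index $i$ has occurred by
then, we have $a_i=L$ in both copies, so (T5) makes the two values of $x_i$
equal. Thus all dials and ages agree from time $\Gamma_1+\xi$ on. Let
$\Gamma_2$ be the additional time needed for $\lfloor L\Delta\rfloor$ events
(T3). By then the two counters have either been set to a common value or have
both reached zero.

The coupling time is therefore at most $\Gamma_1+\xi+\Gamma_2$. The three
terms are independent, $\xi$ is exponential with rate $\gamma$, and
$\Gamma_1,\Gamma_2$ have gamma distributions. Consequently,
\[
\PP(\tau\ge t)\le\EE\bigl[e^{\gamma(\Gamma_1+\Gamma_2)}\bigr]e^{-\gamma t},
\qquad
\lim_{L\to\infty}\EE\bigl[e^{\gamma(\Gamma_1+\Gamma_2)}\bigr]
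=e^{\gamma(T-2h+\Delta)}<\alpha.
\]
So the model \eqref{eq:weak} is admissible for all large $L$.

\medskip
{\it Step 5. The joint process.}
Start from $(n,z)$ with $z=(x,0,0)$. Let $(\hat N,\hat Z)$ be the chain whose
generator at the state $(m,z)$ is $\chi(z)^m\mathcal M_z+\mathcal A$. By
\eqref{eq:gen} and \eqref{eq:weak}, the process $(N,Z)$ is its time change:
\[
(N,Z)(\sigma(u))=(\hat N,\hat Z)(u),\qquad
\sigma(u)=\int_0^u\chi(\hat Z(s))^{\hat N(s)}\,ds.
\]
The component $\hat Z$ is the chain of Step 3, and we take it independent of
$\bar N$. The component $\hat N$ has the reference rates when $c=0$, and
smaller rates when $c>0$. By thinning the jumps of $\bar N$, we can arrange
that $\hat N=\bar N$ until $\bar N$ first jumps at a time when $c>0$.

Let $G_4$ be the event that, for each stream in (T1)--(T3) and each
subinterval of $[0,t_1+1]$, the number of points differs from its mean by at
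most $L^{3/4}$. By Doob's maximal inequality, $\PP(G_4)\ge1-\varepsilon$ for
large $L$. Fix $t\le t_0$, and let $G_5$ be the event that $\Pi$ has no point
in $[t-2\Delta,t+2K\Delta]$. By \eqref{eq:Delta},
$\PP(G_5)\ge1-\varepsilon$. We work on the event
\[
G=G_1\cap\dots\cap G_5\cap\{\tau'>t+h\},
\]
which has probability at least $\Phi_n(t)-6\varepsilon$ by
\eqref{eq:tauprime}. The implied constants below are deterministic and do not
depend on $L$, $t$ or $x$.

Let $s_1<s_2<\cdots$ be the points of $\Pi$ in $[0,t_1]$. Let $v^k\in\TT^d$ be
the increment of the dials at $s_k$, and put $m_k=\bar N(s_k)$. For large $L$,
the counter is positive within $[0,t_1]$ exactly on intervals $[s_k,s_k+D_k)$,
where
\[
D_k=D(v^k)+O(L^{-1/4})\le2\Delta.
\]
We call these intervals \emph{pulses}. On $G_3$ they are disjoint and contain
no jump of $\bar N$. Hence $\hat N=\bar N$ on $[0,t_1]$, and
$0\le u-\sigma(u)\le2K\Delta$ there.

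Now let $u=\sigma^{-1}(t)$, so that $t\le u\le t+2K\Delta<t+h$. On $G_5$, every
pulse that starts by time $u$ also ends by time $u$. Therefore
\[
u=t+\sum_{k:\,s_k\le u}(1-\theta^{m_k})D_k.
\]
Write $X_i(t)$ for the $i$th dial of $Z(t)=\hat Z(u)$. On $G_4$ it equals
$x_i+\omega_iu+\sum_{s_k\le u}v_i^k+O(L^{-1/4})$. Substituting for $u$, we
obtain in $\TT$
\begin{equation}\label{eq:dial}
X_i(t)-x_i-\omega_it
=\sum_{k:\,s_k\le u}\Bigl[v_i^k+\omega_i(1-\theta^{m_k})D(v^k)\Bigr]
+O(L^{-1/4}).
\end{equation}

\medskip
{\it Step 6. A safe dial remembers its initial position.}
Let $i\le d$ be safe. If $m_k\ge1$, the $k$th bracket in \eqref{eq:dial} is
within $\delta/(2K)$ of zero by \eqref{eq:echo}.

If $m_k=0$, the bracket equals $v_i^k$, and we claim that $v_i^k=0$. Indeed,
$s_k<\tau'\wedge t_1$, so $s_k\notin\Pi_i$ by (S1). The only other way to
resample dial $i$ is by (T5), so suppose that $s_k\in\Pi_0$. By (S2), or by
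the initial condition if $s_k<T-3h$, the age $a_i$ was zero less than $T-3h$
time units before $s_k$. On $G_4$, for large $L$, its value at $s_k$ is then
at most
\[
L\,\frac{T-3h}{T-2h}+L^{3/4}<L.
\]
So dial $i$ is not resampled at $s_k$, which proves the claim.

The sum in \eqref{eq:dial} has at most $K$ terms. For large $L$ it follows
that, on $G$, the state $Z(t)$ belongs to
\[
B_x(t)=\bigl\{(x',a,c)\in\cZ:\ |x_i'-x_i-\omega_it|_\TT\le\delta
\text{ for some }i\le d\bigr\}.
\]
Thus $\PP_{(n,(x,0,0))}(Z(t)\in B_x(t))\ge\Phi_n(t)-6\varepsilon$ for all
$x\in\TT_L^d$ and $t\le t_0$.

\medskip
{\it Step 7. Conclusion.}
Consider the $q$ initial positions $x=(j/q,\dots,j/q)$, $1\le j\le q$. The
arcs of radius $\delta$ around the points $j/q$ are disjoint. Hence each state
lies in at most $d$ of the $q$ corresponding sets $B_x(t)$. For any
probability measure $\varrho$, one of these sets therefore has measure at most
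$d/q\le\varepsilon$. For that initial position, the distance in
\eqref{eq:low} is at least $\Phi_n(t)-7\varepsilon$.
\end{proof}

\section{Diffusive Environment}\label{sec:diff}

The convergence theorems of \cite{PSS} are stated for reflected jump
diffusions. We transfer the example to this setting by adding a small Brownian
component.

\begin{proof}[Proof of Theorem \ref{thm:lower}\,(ii)]
{\it Step 1. Construction.}
Choose $t_0$ and $t_1$ as before. By \eqref{eq:Phi} and bounded convergence,
$\Phi_n(t)$ is jointly continuous in $(\alpha,\gamma,t)$. So we can choose
$\alpha'\in(1,\alpha)$ and $\gamma'>\gamma$ that change $\Phi_n$ by at most
$\varepsilon$ on $[0,t_0]$. Carry out the construction of Section
\ref{sec:jump} with $(\alpha',\gamma')$ and this $t_0$, and denote the finite
state space by $\cZ_0$.

The resulting chain applies i.i.d.\ random maps $F:\cZ_0\to\cZ_0$ at the
points of a Poisson process of some rate $\Lambda$. The coupling in Section
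\ref{sec:jump} applies the same maps to both copies. By including identity
maps, we may take $\Lambda>\gamma'$ so large that
$\alpha''=\alpha'\Lambda/(\Lambda-\gamma')<\alpha$.

Identify $\cZ_0$ with a subset of $(0,1)$. Choose $\ell>0$ and a smooth
partition of unity $(\phi_z)_{z\in\cZ_0}$ on $[0,1]$ with $\phi_z=1$ on
$[z-\ell,z+\ell]\subset(0,1)$. Between jumps, the new environment moves as
$\varsigma W$ reflected at $0$ and $1$, where $W$ is a standard Brownian
motion and $\varsigma>0$. It jumps at rate $\Lambda$. A jump from $y$ selects
$z$ with probability $\phi_z(y)$ and lands at $F(z)$. Extend $\chi$ by
$\chi(y)=\sum_z\phi_z(y)\chi(z)$.

\medskip
{\it Step 2. Verification of Assumption \ref{as:mix}.}
Choose $t_2$ with $\alpha''e^{-\gamma't_2}<e^{-\gamma t_2}$. Let $e(\varsigma)$
be the probability that the oscillation of $\varsigma W$ on
$[0,t_1\vee t_2]$ is at least $\ell$. Then $e(\varsigma)\to0$ as
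$\varsigma\to0$.

Drive two copies with the same randomness. After the first jump both lie in
$\cZ_0$. Outside an event of probability $e(\varsigma)$, their later landing
points up to time $t_2$ are those of the two coupled chains. So, uniformly in
the initial points,
\[
\PP(\tau\ge t)\le\alpha''e^{-\gamma't}+e(\varsigma),\qquad t\le t_2.
\]
For small $\varsigma$, the right-hand side is at most $\alpha e^{-\gamma t}$ on
$[0,t_2]$, and at most $e^{-\gamma t_2}$ at $t=t_2$. The Markov property at
multiples of $t_2$ now gives Assumption \ref{as:mix} for all $t$. In
particular, the environment is uniformly ergodic.

\medskip
{\it Step 3. The lower bound.}
Start from a point of $\cZ_0$. Outside an event of probability $e(\varsigma)$,
the new environment stays within $\ell$ of the chain $\hat Z$ on $[0,t_1]$, so
$\chi$ takes the same values along both. Steps 5--7 of Section \ref{sec:jump}
then apply, with each $B_x(t)$ replaced by its $\ell$-neighborhood. Taking
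$e(\varsigma)\le\varepsilon$, we obtain \eqref{eq:low} with $9\varepsilon$ in
place of $\varepsilon$.
\end{proof}

\section{Optimal Exponents of Convergence to Stationarity}\label{sec:exp}

In this section we impose a further condition on the reference rates. Let
$\bar G(u)=\EE_1e^{uH}$ be the moment generating function of the busy period.

\begin{assumption}\label{as:exp}
There is $g>0$ with $\bar G(g)<\infty$.
\end{assumption}

This holds for the stable M/M/1 queue and for the M/M/$\infty$ queue. The best
exponent $u$ in a bound $Ce^{-ut}$ depends on what $C$ is allowed to depend
on, and we treat two scenarios.

\subsection{The first scenario: a constant common to all models}
Let $I$ be exponential with rate $\bar\lambda_0$, and define
\[
A(u)=\EE\bigl[e^{uI}\min(1,\alpha e^{-\gamma I})\bigr],\qquad
\varkappa_*=\sup\{u\ge0:A(u)\bar G(u)<1\}.
\]
The product $A\bar G$ is nondecreasing, is less than $1$ at zero, and is
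continuous near zero. Hence $\varkappa_*>0$.

\begin{theorem}\label{thm:uniform}
Let Assumption \ref{as:exp} hold.
\begin{itemize}
\item[(i)] For $0<u<\varkappa_*$ there is a constant $C$, depending only on
$u,\alpha,\gamma$ and the reference rates, such that in every admissible model
\begin{equation}\label{eq:unif}
\|P^t((n,z),\cdot)-\pi\|_{\TV}\le C\,\EE_n[e^{uH}]\,e^{-ut}
\qquad\text{for all }n,z,t.
\end{equation}
\item[(ii)] For $u>\varkappa_*$ there is no such constant. This remains true
if \eqref{eq:unif} is required only for $n=0$ and for the models of Theorem
\ref{thm:lower} with a given $\theta$.
\item[(iii)] As $\gamma\to0$, with $\alpha$ and the reference rates fixed,
$\varkappa_*\sim\bar\pi_0\,\gamma\,\alpha^{-\bar\lambda_0/\gamma}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tau_*$ be the first point in $\mathcal S_T$ of an independent Poisson
process of rate $\gamma$. Then $\Phi_n(t)=\PP_n(\tau_*>t)$. An idle period of
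length $I$ contains such a point if $I>T+\xi$, where $\xi$ is an independent
exponential variable with rate $\gamma$. We have
$A(u)=\EE[e^{uI};\,I\le T+\xi]$. Put
\[
p(u)=\EE\bigl[e^{u(T+\xi)};\,I>T+\xi\bigr]
=\frac{\gamma e^{(u-\bar\lambda_0)T}}{\bar\lambda_0+\gamma-u},
\qquad u<\bar\lambda_0+\gamma.
\]
For $u\ge\bar\lambda_0+\gamma$, both $A(u)$ and $p(u)$ are infinite. Summing
over the number of unsuccessful idle periods gives
\begin{equation}\label{eq:mgf}
\EE_ne^{u\tau_*}=\EE_n[e^{uH}]\;p(u)\sum_{k\ge0}\bigl(A(u)\bar G(u)\bigr)^k.
\end{equation}

(i) For $0<u<\varkappa_*$, Markov's inequality and \eqref{eq:mgf} give
\[
\Phi_{n\vee k}(t)\le\EE_n[e^{uH}]\,\EE_k[e^{uH}]\,\EE_0[e^{u\tau_*}]\,e^{-ut},
\qquad \EE_0e^{u\tau_*}<\infty.
\]
A cycle of $\bar N$, made of an idle period and a busy period, has mean length
$\bar\lambda_0^{-1}+\EE_1H=(\bar\lambda_0\bar\pi_0)^{-1}$. Averaging over one
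cycle, we get
\[
\sum_k\bar\pi_k\EE_ke^{uH}
=\bar\pi_0\Bigl(1+\bar\lambda_0\,\frac{\bar G(u)-1}{u}\Bigr)<\infty.
\]
Now apply \eqref{eq:up2}.

(ii) Suppose such a constant exists. Letting $\varepsilon\to0$ in Theorem
\ref{thm:lower}, we get $\Phi_0(t)\le Ce^{-ut}$ for all $t$. Then
$\EE_0e^{u'\tau_*}<\infty$ for $u'\in(\varkappa_*,u)$, which contradicts
\eqref{eq:mgf}.

(iii) By lack of memory,
$A(u)=(1-p(u))\,\bar\lambda_0/(\bar\lambda_0-u)$ for $u<\bar\lambda_0$. Fix
$y>0$ and take $u=yp(0)$. As $\gamma\to0$, we have $u\to0$ and $uT\to0$, so
$p(u)\sim p(0)$. Hence
\[
A(u)\bar G(u)=1+p(0)\Bigl(\frac{y}{\bar\lambda_0\bar\pi_0}-1+o(1)\Bigr).
\]
It follows that $\varkappa_*\sim\bar\lambda_0\bar\pi_0\,p(0)
\sim\bar\pi_0\gamma\alpha^{-\bar\lambda_0/\gamma}$.
\end{proof}

\begin{example}
Let the arrival rate be $\lambda$ and the service rate $\mu$. As
$\gamma\to0$, the M/M/1 reference rates with $\lambda<\mu$ give
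$\varkappa_*\sim(1-\lambda/\mu)\,\gamma\alpha^{-\lambda/\gamma}$. The
M/M/$\infty$ reference rates give
$\varkappa_*\sim e^{-\lambda/\mu}\,\gamma\alpha^{-\lambda/\gamma}$. These are
the basic cases of the two scenarios in \cite[Section 4]{PSS}.
\end{example}

\subsection{The second scenario: a constant depending on the model}
For a countable environment, a much larger exponent is available if the
constant may involve the stationary mass of the initial state.

\begin{theorem}\label{thm:L2}
Let Assumption \ref{as:exp} hold, and put
\[
S=\frac2\gamma\log(64\alpha\bar R),\qquad
\varkappa_0=\frac1{64\,(S+g^{-1}+\bar R\bar\lambda_0S^2)}.
\]
In every admissible model with at most countable $\cZ$,
\[
\|P^t((n,z),\cdot)-\pi\|_{\TV}\le\pi(n,z)^{-1/2}e^{-\varkappa_0t}
\qquad\text{for all }n,z,t.
\]
\end{theorem}

As $\gamma\to0$, the exponent $\varkappa_0$ is asymptotic to a positive
multiple of $\gamma^2$. The next result, proved in Appendix A, shows that this
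order is optimal.

\begin{theorem}\label{thm:square}
Let Assumption \ref{as:exp} hold. There are $C_1,\gamma_0>0$, depending only
on $\alpha$ and the reference rates, with the following property. For each
$\gamma\le\gamma_0$, some admissible model with finite $\cZ$ has a state
$(n,z)$ such that
\[
\limsup_{t\to\infty}\,e^{C_1\gamma^2t}\,
\|P^t((n,z),\cdot)-\pi\|_{\TV}=\infty.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:L2} explains the size of the environment in Section
\ref{sec:jump}. If the distance from $(n,z)$ is still at least $1/2$ at a time
of order $1/\varkappa_*$, then $\pi(n,z)$ must be doubly exponentially small
in $1/\gamma$. \hfill$\Box$
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
For a function $f$ on $\NN\times\cZ$, write $f_n=f(n,\cdot)$ and
\[
\|f\|^2=\sum_n\int r_nf_n^2\,d\nu,\qquad
\mathcal E(f)=\sum_n\int r_n\lambda_n(f_{n+1}-f_n)^2\,d\nu.
\]
Thus $\|\cdot\|$ is a multiple of the $L^2(\pi)$ norm. Let $\|\cdot\|_\nu$
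denote the $L^2(\nu)$ norm. Take a bounded $f$ with $\pi(f)=0$. Put
$f^s=P^sf$ and $\mathcal J=\int_0^S\mathcal E(f^s)\,ds$.

\medskip
{\it Step 1.} For the stationary process, $f^{S-s}(N(s),Z(s))$,
$0\le s\le S$, is a bounded martingale. Its expected quadratic variation is
$\Xi^{-1}(\|f\|^2-\|f^S\|^2)$. Keep only the squared jumps at the jump times
of $N$, and use $r_n\lambda_n=r_{n+1}\mu_{n+1}$. This gives
\begin{equation}\label{eq:diss}
\|f^S\|^2\le\|f\|^2-2\mathcal J.
\end{equation}

\medskip
{\it Step 2.} The operator $Q^s-\nu$ has norm at most $2$ on $L^1(\nu)$, and at
most $2\alpha e^{-\gamma s}$ on $L^\infty(\nu)$. By interpolation, its norm on
$L^2(\nu)$ is at most $2\sqrt\alpha\,e^{-\gamma s/2}$. For $s\ge S/2$, this is
at most $1/(4\sqrt{\bar R})$.

The rate of leaving level zero is bounded, so Duhamel's formula applies:
\[
f^s_0=Q^sf_0+\int_0^sQ^{s-v}\bigl[\lambda_0(f_1^v-f_0^v)\bigr]\,dv.
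\]
Moreover, $\|\lambda_0(f^v_1-f^v_0)\|_\nu^2\le\bar\lambda_0\mathcal E(f^v)$.
Subtract the $\nu$-mean and apply the Cauchy--Schwarz inequality to get
\begin{equation}\label{eq:level0}
\|f_0^s-\nu(f_0^s)\|_\nu\le\frac{\|f\|}{4\sqrt{\bar R}}
+\sqrt{\bar\lambda_0S\mathcal J},\qquad S/2\le s\le S.
\end{equation}

\medskip
{\it Step 3.} Choose $s\in[S/2,S]$ with $\mathcal E(f^s)\le2\mathcal J/S$.
Regard $f_0^s$ as a function on $\NN\times\cZ$ that does not depend on $n$.
Since $\pi(f^s)=0$ and $\sum_nr_n\le\bar R$,
\[
\|f^S\|\le\|f^s\|\le\|f^s-\nu(f_0^s)\|
\le\|f^s-f_0^s\|+\sqrt{\bar R}\,\|f_0^s-\nu(f_0^s)\|_\nu.
\]
By Lemma \ref{lem:hardy}, $\|f^s-f^s_0\|^2\le\mathcal E(f^s)/g$. Put
$b=1+(gS)^{-1}+\bar R\bar\lambda_0S$. With \eqref{eq:level0}, we obtain
\[
\|f^S\|\le\tfrac14\|f\|
+\sqrt{\mathcal J}\Bigl(\sqrt{2/(gS)}+\sqrt{\bar R\bar\lambda_0S}\Bigr)
\le\tfrac14\|f\|+2\sqrt{b\mathcal J}.
\]

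\medskip
{\it Step 4.} By Step 3, either $\|f^S\|\le\|f\|/2$, or
$\mathcal J\ge\|f\|^2/(64b)$. In both cases, using \eqref{eq:diss} in the
second,
\[
\|f^S\|^2\le\Bigl(1-\frac1{32b}\Bigr)\|f\|^2\le e^{-2\varkappa_0S}\|f\|^2.
\]
Iterating, and noting that $\varkappa_0S\le1/64$, we get
$\|f^t\|\le2e^{-\varkappa_0t}\|f\|$ for all $t$. Apply this to
$f=\mathbf 1_B-\pi(B)$, whose $L^2(\pi)$ norm is at most $1/2$. The theorem
follows from $|f^t(n,z)|\le\pi(n,z)^{-1/2}\|f^t\|_{L^2(\pi)}$.
\end{proof}

\section{Appendix}

\subsection{Appendix A: Proof of Theorem \ref{thm:square}}
We use one dial, which mixes by switching between two velocities. The queue
equalizes these velocities on average.

\begin{proof}
{\it Step 1. The model.}
Let $\kappa,\epsilon>0$ and $L\ge2$, and put
$\omega=\kappa/(\epsilon(1-\bar\pi_0))$. The environment is
$z=(x,y)\in\TT_L\times\{0,1\}$. The coordinate $y$ flips at rate $\kappa$, and
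$x$ advances by $1/L$ at rate $L(\omega+\kappa y)$. Take $\beta_n=\bar r_n$.
Keep all reference rates, except that
$\lambda_0(z)=\bar\lambda_0/(1+\epsilon(1-y))$. Assumption \ref{as:dom} holds,
and the speed of the environment at level $n$ is
$1+\epsilon(1-y)\mathbf 1_{n\ge1}$.

\medskip
{\it Step 2. Verification of Assumption \ref{as:mix}.}
Split the advances of $x$ into an independent stream of rate $L\omega$ and
extra steps, which occur at rate $L\kappa$ while $y=1$. For $0\le k<L$, the
first sojourn at $y=1$ contains exactly $k$ extra steps with probability
\[
\frac1{L+1}\Bigl(\frac L{L+1}\Bigr)^k\ge\frac1{2eL}.
\]
Given this, the time at which the sojourn ends has mean at most $2/\kappa$. So
it is at most $4/\kappa$ with probability at least $1/2$. Then $y$ stays at
zero until time $4/\kappa$ with probability at least $e^{-4}$. The independent
stream preserves the uniform law of $x$. Hence, for every $z$, the measure
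$Q^{4/\kappa}(z,\cdot)$ dominates $c_0=e^{-5}/4$ times the uniform law on
$\TT_L\times\{0\}$.

Doeblin's coupling gives
$\PP(\tau\ge t)\le(1-c_0)^{\kappa t/4-1}\le2e^{-c_0\kappa t/4}$. A probability
does not decrease when raised to the power $c_1=\min(1,\log_2\alpha)$. So
Assumption \ref{as:mix} holds for all $\epsilon$ and $L$ if we take
$\kappa=4\gamma/(c_0c_1)$.

\medskip
{\it Step 3. A slow eigenvalue.}
Let $\mathcal Ff(n,y)=f(n,1-y)-f(n,y)$. Then
$\mathcal L(e^{2\pi\mathrm ix}f)=e^{2\pi\mathrm ix}\mathcal Kf$, where
\[
\mathcal K=\mathcal M_y+\bigl(1+\epsilon(1-y)\mathbf 1_{n\ge1}\bigr)
\bigl[\kappa\mathcal F+L(e^{2\pi\mathrm i/L}-1)(\omega+\kappa y)\bigr].
\]
On $\ell^2(\bar\pi)\otimes\mathbb C^2$, this is a bounded perturbation of the
self-adjoint operator $\bar{\mathcal M}$. The kernel of $\bar{\mathcal M}$
consists of the functions of $y$. By Lemma \ref{lem:hardy}, applied to the
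reference rates, the rest of its spectrum lies in $(-\infty,-g]$. Define
\[
\mathcal K_\kappa=\bar{\mathcal M}+\kappa(\mathcal F+2\pi\mathrm iU),\qquad
U(n,y)=y+\frac{(1-y)\mathbf 1_{n\ge1}}{1-\bar\pi_0}.
\]
The operator $\mathcal K-2\pi\mathrm i\omega-\mathcal K_\kappa$ tends to zero
in norm when first $L\to\infty$ and then $\epsilon\to0$.

We use a standard perturbation result \cite[II.2.3 and VII.1.3]{Kato}. Let $0$
be an isolated eigenvalue of finite multiplicity of a self-adjoint operator
$M$, and let $B$ be bounded. If $\zeta$ is a simple eigenvalue of the
compression of $B$ to $\ker M$, then for small $\kappa>0$ the operator
$M+\kappa B$ has a simple eigenvalue $\kappa\zeta+O(\kappa^2)$.

In our case $\sum_n\bar\pi_nU(n,y)=1$ for both values of $y$. So the
compression is $\mathcal F+2\pi\mathrm i$, with simple eigenvalues
$2\pi\mathrm i$ and $2\pi\mathrm i-2$. Hence, for small $\kappa$, the operator
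$\mathcal K_\kappa$ has a simple eigenvalue with real part at least
$-C\kappa^2$, where $C>0$ depends only on the reference rates.

Fix a small $\kappa$, then a small $\epsilon$, then a large $L$. We can ensure
that $\|\mathcal K-2\pi\mathrm i\omega-\bar{\mathcal M}\|<g/4$. The spectrum
of $\mathcal K$ in $\{\operatorname{Re}\zeta>-g/2\}$ then consists of two
eigenvalues. By continuity, we can also ensure that one of them, $\zeta_0$, is
simple and satisfies $\operatorname{Re}\zeta_0\ge-2C\kappa^2$.

\medskip
{\it Step 4. Conclusion.}
Write $Z=(X,Y)$. The matrix entries of $e^{t\mathcal K}$ are
\[
\EE_{(n,(0,y))}\bigl[e^{2\pi\mathrm iX(t)};\ N(t)=n',\ Y(t)=y'\bigr].
\]
By rotation invariance, in stationarity $X$ is uniform and independent of
$(N,Y)$, so the corresponding stationary expectations vanish. Each entry is
thus bounded in modulus by twice the distance to stationarity from
$(n,(0,y))$.

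Put $u=3C\kappa^2$, which is less than $g/2$ for small $\kappa$. Suppose that
the distance is $O(e^{-ut})$ from every initial state. Then the Laplace
transforms of all entries are analytic in $\{\operatorname{Re}\zeta>-u\}$. By
analytic continuation, they agree there with the entries of
$(\zeta-\mathcal K)^{-1}$, away from the two eigenvalues. But this resolvent
has a pole at $\zeta_0$ with a nonzero residue, which is a contradiction. The
theorem follows with $C_1=48C/(c_0c_1)^2$.
\end{proof}

\subsection{Appendix B: A Hardy Inequality}
The following lemma is a discrete form of the familiar passage from a Lyapunov
function to a functional inequality; see \cite{BBCG}.

\begin{lemma}\label{lem:hardy}
Under Assumptions \ref{as:dom} and \ref{as:exp}, for every $z\in\cZ$ and every
real sequence $(\psi_n)$ with $\psi_0=0$,
\[
g\sum_nr_n(z)\psi_n^2\le\sum_nr_n(z)\lambda_n(z)(\psi_{n+1}-\psi_n)^2.
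\]
\end{lemma}

\begin{proof}
Put $V_n=\EE_ne^{gH}$. This is finite, because $\bar N$ can reach $n\ge1$ from
$1$ without visiting $0$. The sequence $V$ is increasing, and
$\bar{\mathcal M}V=-gV$ on $\{n\ge1\}$. By Assumption \ref{as:dom},
$\mathcal M_zV\le-gV$ there. With $e_n=r_n(z)\lambda_n(z)$, this reads
\[
g\,r_n(z)V_n\le e_{n-1}(V_n-V_{n-1})-e_n(V_{n+1}-V_n),\qquad n\ge1.
\]
Multiply by $\psi_n^2/V_n$ and sum by parts over $1\le n\le m$. The boundary
term at $m$ is nonpositive, so
\[
g\sum_{n=1}^mr_n(z)\psi_n^2\le\sum_{n=0}^{m-1}e_n(V_{n+1}-V_n)
\Bigl(\frac{\psi_{n+1}^2}{V_{n+1}}-\frac{\psi_n^2}{V_n}\Bigr)
\le\sum_{n=0}^{m-1}e_n(\psi_{n+1}-\psi_n)^2.
\]
The last step uses
$(V_n/V_{n+1})\psi_{n+1}^2+(V_{n+1}/V_n)\psi_n^2\ge2\psi_n\psi_{n+1}$. Let
$m\to\infty$.
\end{proof}

\end{document}
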